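# Markov chain Monte Carlo on random algebraic manifolds: sampling rare events up to the predicted glass threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that samples the uniform measure on $\mathbb S^{n-1}$ conditioned on $k$ random polynomial equations $F(x)=c$. The polynomials are independent isotropic Gaussian fields with a fixed polynomial covariance $\xi$, all of whose terms have degree at least three. Both $k$ and $|c|^2$ may be proportional to $n$. The expected total variation error is $O(n^{-1/4})$ provided that, for a fixed $\eta>0$,
$$(1-q)\,\xi'(q)\Big(|c|^2+\frac{k\,\xi(q)}{1-\xi(q)}\Big)\le(1-\eta)\,nq\qquad\text{for all }0<q<1.$$
The boundary of this region is the dynamical glass threshold predicted by the replica-symmetric heuristic. We do not prove hardness beyond it. We prove the corresponding theorem for Gibbs measures in which each equation is replaced by a smooth bounded loss with two bounded derivatives. The main step derives the replica-symmetric equation for a diffusion run for a time polynomial in $n$.

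*Keywords: manifold MCMC, rare events, Cauchy-Crofton formula, random real algebraic manifolds, simulated annealing, dynamical glass transition*

## 1 Introduction

Conditioning a distribution on the values of several nonlinear statistics is a basic task in statistics [8] and statistical mechanics [16]. The conditional law lives on a manifold $\mathcal M=\{F=c\}$. Sampling it is difficult when the codimension is large or the value $c$ is rare.

Mangoubi and Edelman [17] approach this task by intersecting $\mathcal M$ with random search-subspaces and weighting the intersections by integral geometry. Their algorithms call a subroutine that must choose among exponentially many intersection points. They observe that a nonlinear solver makes this choice with a bias, and they leave an unbiased implementation for later work. Breiding and Marigliano [4] avoid the bias by computing all the intersection points, at a cost that is in general exponential in the codimension. How large can the codimension be, and how rare the value, if we insist on both the correct distribution and polynomial time?

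We study this question for random equations. Let $F=(f_1,\dots,f_k)$ have independent centered Gaussian components on $\mathbb S^{n-1}$, with
$$\mathbb E f_i(x)f_i(y)=\xi(x\cdot y),\qquad \xi(q)=\sum_{p=3}^P\xi_pq^p,\qquad \xi_p\ge0,\quad \xi(1)=1 .$$
For fixed $\xi$ and $\eta$, Theorem 3 gives a polynomial-time sampler under the inequality in the abstract. That inequality holds, for example, whenever $\max(k,|c|^2)\le(1-\eta)n$. Corollary 3.1 treats the volume measure of $\mathcal M$ in the same range. Theorem 2 treats smooth bounded losses under the analogous inequality, which allows $k>n$.

To see the obstacle, imagine a diffusion that starts in equilibrium near $\mathcal M$ and stays trapped in a region where two typical points have inner product $q>0$. The curvature of the sphere pushes the diffusion out of the region, so the constraints must push it back. Balancing these forces gives equality, with $\eta=0$, in the condition above. Physicists predict that local dynamics equilibrates until this equation first acquires a nonzero solution [6, 10].

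Rigorous limits of such dynamics are known for spin glasses over bounded times [3]. Sampling in total variation requires much finer accuracy. For Gibbs measures of spherical spin glasses, it was achieved by Huang, Montanari and Pham [13], and through simulated annealing by Huang, Mohanty, Rajaraman and Wu [12]. Their range is $\beta^2\xi''(q)(1-q)^2<1$. For $\xi(q)=q^3$ this means $\beta^2<9/8$, while the predicted threshold is $\beta^2=4/3$.

Systems of many equations have been studied by Urbani [22] with physics methods, and by Montanari and Subag [18, 19] as a search problem. In particular, [19] finds a zero of $n-O(\sqrt{n\log n})$ homogeneous equations. These works do not give a sampler for $\mathcal M$.

Our proof differentiates the resolvent of the diffusion with respect to the coefficients of $F$. This produces the force balance at finite $n$, with an error controlled by the rate at which correlations are still decaying. Below the threshold the balance cannot hold, so correlations must keep decaying until they are as small as those of independent points (Section 3). In Section 4 we use this decay to reveal the equations gradually without losing equilibrium. In Section 5 a single random search-subspace takes the sample onto $\mathcal M$.

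Several tools are borrowed: planting [1], Brownian disorder [5], perturbations of Ghirlanda-Guerra type [11], the cavity method [21], the Kipnis-Varadhan variance bound [15], and annealed importance weights [20].

# Part I. Theoretical results and discussion

## 2 Gaussian & diffusion preliminaries

### 2.1 The planted law

Write $f_i(x)=\sum_p\sqrt{\xi_p}\,\langle G_i^{(p)},x^{\otimes p}\rangle$, where the coefficients are independent standard normals. Let $dx$ be the uniform probability measure on the sphere, $\varphi_v$ the centered Gaussian density with covariance $v\,\mathrm{Id}$, and $Z$ a standard normal. Our target is $\pi_F(dx)\propto\prod_iw_i(f_i(x))\,dx$, in two cases.

* **Case M (manifold).** Here $w_i=\delta_{c_i}/\varphi_1(c_i)$. Thus $\pi_F$ is the conditional law $d\mathrm{Vol}/\sqrt{\det JJ^T}$ on $\mathcal M$, normalized, where $J$ is the Jacobian on the sphere.
* **Case G (Gibbs).** Here $w_i=w$ is fixed and nonconstant, with $\mathbb Ew(Z)=1$. The function $\log w$ is smooth and bounded, with bounded first and second derivatives.

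Put $w_{i,t}=w_i*\varphi_{1-t}$ and
$$I(t)=\sum_{i=1}^k\mathbb E\,\frac{w_{i,t}'(\sqrt t Z)^2}{w_{i,t}(\sqrt tZ)} .$$
In Case M, $I(t)=|c|^2+kt/(1-t)$. Our standing assumption, for a fixed $\eta\in(0,1)$, is
$$(1-q)\,\xi'(q)\,I(\xi(q))\le(1-\eta)\,nq\qquad(0<q<1).\tag{1}$$
Constants depend only on $\xi,\eta,w$, and $n$ is large. Taking $q=1/2$ shows that $k,|c|^2=O(n)$. In Case M, letting $q\to1$ gives $k\le(1-\eta)n$.

Replace the coefficients by independent Brownian motions to obtain $F_t$, with covariance $t\xi$. Set $t_*=1-n^{-2P-20}$ in Case M and $t_*=1$ in Case G. For each $x$,
$$W_t(x)=\prod_iw_{i,t}(f_{i,t}(x)),\qquad 0\le t\le t_*,$$
is a positive martingale with $W_0=1$. Its scores are $s_i=(\log w_{i,t})'(f_{i,t}(x))$.

In the analysis only, we also allow a weak field. For an independent standard Gaussian $g\in\mathbb R^n$ and $0\le\gamma\le n^{1/4}$, put
$$W=W_t\,e^{\gamma g\cdot x-\gamma^2/2},\qquad\omega=(F_t,g).$$

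**Definition 1.** (Planted law) The planted law of $(\omega,x)$ is the probability measure $W(x)\,\mathbb P(d\omega)\,dx$. We write $\mathbf E$ for its expectation, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for its $L^2$ structure.

In Case M put $v=1-t$. Then $s=(c-F_t(x))/v$ has planted law $\mathcal N(c,(t/v)\mathrm{Id})$. Setting $b=|s|^2-k/v$, we get
$$\mathbf Es=c,\qquad \mathbf Eb=|c|^2-k.\tag{2}$$

We use three terms for error estimates.

* A quantity is *tame* if it is $O(n^C(1+|\omega|)^C)$, where $|\omega|$ is the norm of the coefficient vector. For the tensors of order $j$ used below, implied constants may depend on $j$, but these exponents do not.
* An event is *overwhelming* if its complement has probability at most $\exp(-n^{1/C})$.
* An error is *negligible* if it is $O(n^{-3})$.

### 2.2 The resolvent

Let $\operatorname{div}_WX=\operatorname{div}X+X\cdot\nabla\log W$ and $L=-\operatorname{div}_W\nabla$. The resolvent $R=\lambda(\lambda+L)^{-1}$ is a reversible Markov kernel for each $\omega$. It runs the diffusion for an exponential time of mean $1/\lambda$. Given a planted pair $(\omega,x)$, draw $y\sim R(x,\cdot)$ and put
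$$q=x\cdot y,\qquad a=\mathbf Eq^4 .$$

For a tensor-valued function $\Phi(\omega,x)$, the spectral theorem gives
$$\|\Phi\|_R^2:=\langle\Phi,R\Phi\rangle=\sup_h\big\{2\langle\Phi,h\rangle-\|h\|^2-\lambda^{-1}\|\nabla h\|^2\big\},\tag{3}$$
$$D(\Phi):=\|\Phi\|_R^2-\|R\Phi\|^2=\lambda^{-1}\|\nabla R\Phi\|^2=\lambda\,\partial_\lambda\|\Phi\|_R^2 .\tag{4}$$
Both $\|\cdot\|_R$ and $D^{1/2}$ are seminorms. From (3), and from $1-R\le L/\lambda$, we obtain
$$\|\operatorname{div}_WX\|_R\le\sqrt\lambda\,\|X\|,\qquad \mathbf E|h(x)-h(y)|^2\le2\lambda^{-1}\|\nabla h\|^2 .\tag{5}$$

If $\mathrm{Ric}-\nabla^2\log W\ge-K$ with $K\ge0$, the reverse Poincaré inequality [2, Theorem 4.7.2] gives $|\nabla e^{-rL}\Phi|^2\le(K+\frac1{2r})\sup|\Phi|^2$. Here $K$ is tame, so $\nabla R\Phi$ is tame whenever $\Phi$ is.

We always take
$$\exp(-\log^2n)\le\lambda\le n^{-C_0},\tag{6}$$
with $C_0$ large. Two kinds of error are then negligible. The first consists of the tame terms below that carry a factor $\sqrt\lambda$. The second consists of tame terms supported outside an overwhelming event, even after multiplication by $\lambda^{-1}$.

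**Lemma 1.** (Response formula) *Let $\delta$ be a directional derivative in $\omega$, and let $V=\delta\log W$. For fixed $\omega$ and smooth $\Phi,\Psi$, with all integrals taken against $W\,dx$,*
$$\int\Phi\cdot\delta(R\Psi)=\int R\Phi\cdot\big(\delta\Psi+V\Psi-VR\Psi\big)-\lambda^{-1}\!\int V\,\nabla R\Phi\cdot\nabla R\Psi .$$

*Proof.* Differentiate $(\lambda+L)h=\lambda\Psi$ to get $(\lambda+L)\delta h=\lambda\,\delta\Psi+\nabla V\cdot\nabla h$. Substitute
$$\nabla V\cdot\nabla h=\operatorname{div}_W(V\nabla h)+\lambda V(\Psi-h),$$
pair with $\lambda^{-1}R\Phi$, and integrate by parts. ∎

We call the last integral the *gradient term*. We will use directions $\delta$ that depend polynomially on $x$. The lemma then applies after expanding in monomials of $x$ and absorbing them into $\Phi$.

### 2.3 Normal fields

In Case M the scores diverge as $t\to1$. We replace them by vectors of length $O(\sqrt n)$.

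Let $J$ be the $k\times(n-1)$ Jacobian of $F_t$, and let $A=JJ^T$. Fix a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
$$N=\chi(\operatorname{tr}A^{-1}/n)\,J^TA^{-1},$$
extended by zero where $A$ is singular. Its columns $N_i$ are smooth vector fields with tame derivatives. Define
$$\ell_i=s_i-\operatorname{div}_WN_i,\qquad T_i\phi=\ell_i\phi-N_i\cdot\nabla\phi,\qquad\tau=\sum_iT_i\ell_i .$$
Then
$$s_i\phi=T_i\phi+\operatorname{div}_W(\phi N_i).\tag{7}$$
Where $JN=\mathrm{Id}$ we have $N_i\cdot\nabla s_i=-1/v$. Applying (7) twice therefore gives
$$b\phi\equiv\sum_iT_i^2\phi=\tau\phi-2(N\ell)\cdot\nabla\phi+\sum_i(N_i\cdot\nabla)^2\phi,\tag{8}$$
up to weighted divergences and a term supported on $\{JN\ne\mathrm{Id}\}$.

**Lemma 2.** *In Case M, for $1/2\le t\le t_*$, there is an overwhelming "good event" on which $JN=\mathrm{Id}$ near $x$ and*
$$\|N\|_{op}+\max_i\|\nabla N_i\|_{op}\le Cn^{-1/2},\qquad|\ell|^2\le Cn,$$
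$$\big|c\cdot\ell-|c|^2\big|+\big|\tau-(|c|^2-k)\big|\le n^{4/5}.$$

*Proof.* Condition on $x$, and group the coefficients of $F_t$ by their number of indices orthogonal to $x$. Planting affects only the group with no such index. This gives the following description.

* The matrix $J$ has independent $\mathcal N(0,t\xi'(1))$ entries.
* The covariant Hessians are $H_i=-r_i\mathrm{Id}+Q_i$. The vector $r$ of radial derivatives is Gaussian, with mean of length $O(\sqrt n)$ and bounded covariance. The $Q_i$ are independent GOE matrices with entries of bounded variance. The variables $r,J,Q$ are independent.
* Given $(r,J)$, the tensor $\nabla H$ is Gaussian and independent of $Q$, with covariance operator $O(n)$. Its mean is a bounded combination of index permutations of $J\otimes\mathrm{Id}$.

Since $k\le(1-\eta)n$, standard Gaussian norm bounds [7] and a net argument give an overwhelming event on which all singular values of $J$ are of order $\sqrt n$. On this event $|r|$, $|g|$ and the trilinear operator norm of $H$ are $O(\sqrt n)$.

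Put $\Pi=\mathrm{Id}-NJ$ and $J_e=\nabla_eJ$. On the same event,
$$\nabla_eN=\Pi J_e^TN^TN-NJ_eN,\qquad\nabla_e\Pi=-NJ_e\Pi-(NJ_e\Pi)^T.\tag{9}$$
This proves the bounds on $N$ and $\nabla N_i$. Also $\ell_i=-\operatorname{div}N_i-\gamma g\cdot N_i$. The field changes $\ell$ by $O(\gamma)$, and it changes $\tau$ and $c\cdot\ell$ by $O(\gamma\sqrt n)=O(n^{3/4})$. We may therefore omit it in proving concentration.

By (9), $\ell=(n-k-2)A^{-1}r+e$. Given $(r,J)$, each $e_i$ is centered Gaussian with variance $O(1/n)$. Hence $|e|\le n^{1/10}$ overwhelmingly, which bounds $|\ell|$.

For $\tau=\sum_i\operatorname{div}(N_i\operatorname{div}N_i)$, the rules (9) give a bounded number of contractions of two types.

* Two copies of $H$ have their six indices joined in pairs by three matrices. These matrices are words in $N,N^T,\Pi$ of total degree four in $N$, so the product of their operator norms is $O(n^{-2})$.
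* One copy of $\nabla H$ has its four indices joined by two such matrices. The product of their norms is $O(n^{-3/2})$.

In both types the coefficient tensor has Euclidean norm $O(n^{-1/2})$. Since $|r\otimes\mathrm{Id}|=O(n)$, the variance of $\tau$ given $(r,J)$ is $O(n)$. Gaussian polynomials of degree two have exponential tails on the scale of their standard deviation [14]. Thus $\tau$ is overwhelmingly within $n^{2/3}$ of its conditional mean.

In that conditional mean, the first type yields at most three traces, or a quadratic form in $r$ and at most two traces. The second type yields at most two traces, with one additional factor $J$. Hence $n^{-1}\mathbf E[\tau\mid r,J]$ is a polynomial with bounded coefficients in quantities $n^{-1}\operatorname{tr}M$ and $n^{-1}r^TMr$. Here $M$ ranges over words of bounded length in $\sqrt nN$, $J/\sqrt n$, their transposes and $\Pi$.

These quantities are bounded and $O(n^{-1/2})$-Lipschitz in $(r,J)$ on the set where the norm bounds hold. So is $c^TA^{-1}r$. Extend them to globally Lipschitz functions and apply Gaussian concentration. It follows that $\tau$ and $c\cdot\ell$ are overwhelmingly within $O(n^{3/4})$ of deterministic numbers. Both variables are tame, so we may take those numbers to be their means. Equations (2), (7) and (8), with $\phi=1$, identify the means. ∎

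In Case G set $N=0$ and $\ell=s$, and let the good event be the whole space. In both cases let $u=\ell/\sqrt n$ on the good event and $u=0$ elsewhere, so that $|u|\le C$. Define
$$\Phi_j=x^{\otimes j},\qquad\Psi_j=u\otimes\Phi_j,\qquad\Theta_j=s\otimes\Phi_j .$$
For $j\ge4$ we have $\|\Phi_j\|_R^2+\|\Psi_j\|_R^2\le Ca$.

**Lemma 3.** *In Case G, and in the setting of Lemma 2, the following hold up to negligible errors.*

*(i) For $j\ge3$, $\ \|\Theta_j-\sqrt n\Psi_j\|_R^2\le C\sqrt a$.*

*(ii) Let $B(x)$ be a deterministic bilinear form on tensors, depending smoothly on $x$. Suppose that $B$ and its derivatives in unit directions have operator norm $O(1)$. For $h=(h_i)=R\Theta_j$ and $h'=R\Phi_{j'}$,*
$$\mathbf E\sum_i(s_i-\sqrt nu_i)\,B[h_i,h']=O(\|h\|\,\|h'\|),$$
$$\lambda^{-1}\Big|\mathbf E\sum_{i,e}s_i\,B[\nabla_eh_i,\nabla_eh']\Big|\le C\sqrt{n\,D(\Theta_j)\,D(\Phi_{j'})},$$
*where $e$ runs over an orthonormal tangent frame.*

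*Proof.* For (i), apply (7) and (5). The remaining term $(N_i\cdot\nabla\Phi_j)_i$ is a sum of $j$ index permutations of $N\otimes\Phi_{j-1}$. On the good event $\sum_i|N_i|^2\le C$, so each has squared $R$-norm at most $C\mathbf Eq^2\le C\sqrt a$.

For the first part of (ii), apply (7) to $B$. After integration by parts the divergence is negligible, because $\nabla h$ and $\nabla h'$ carry a factor $\sqrt\lambda$ by (4). The term $N_i\cdot\nabla B$ contributes at most $C\mathbf E\sum_i|N_i||h_i||h'|$.

For the second part, apply (7) again. We treat the divergence with the Rellich identity, which follows by integration by parts for scalar functions $f,f'$:
$$\int\operatorname{div}_WX\;\nabla f\cdot\nabla f'=\int\Big(\nabla_{\nabla f}X\cdot\nabla f'+\nabla_{\nabla f'}X\cdot\nabla f-(X\cdot\nabla f)Lf'-(X\cdot\nabla f')Lf\Big).$$
Take $f,f'$ to be components of $h_i,h'$, take $X$ to be $N_i$ times the corresponding entry of $B$, and sum. Since $LR=\lambda(1-R)$, the last two terms remain negligible after division by $\lambda$.

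On the good event, everything else is bounded by
$$C\lambda^{-1}\sum_i\big(|\ell_i|+\|\nabla N_i\|_{op}+\sqrt n|N_i|\big)|\nabla h_i||\nabla h'|\le C\lambda^{-1}\sqrt n\,|\nabla h||\nabla h'| .$$
Now use Cauchy-Schwarz and (4). ∎

## 3 A decorrelation theorem via Gaussian integration by parts

We now show that after polynomial time the diffusion is as close to orthogonal to its starting point as an independent point would be.

**Theorem 1.** (Decorrelation) *Assume (1), in Case M or Case G. There is a constant $C$ such that, with $\lambda=n^{-C}$ and $\gamma=0$,*
$$\mathbf E(x\cdot y)^4\le Cn^{-2}\qquad\text{for every }t\in[0,t_*].$$

*Proof.* Part I reduces the theorem to showing that correlations cannot stop decaying. Parts II to IV derive three identities that would hold if they did stop. Part V shows that these contradict (1).

### Part I: Reduction to a plateau

We have $a=\|\Phi_4\|_R^2$. By the martingale property, a trial function $h(F_t,x)$ in (3) has the same value under the planted law at time $t$ without the field as under the planted law at time $t_*$ with the field. It therefore suffices to treat $t=t_*$ and $\gamma=n^{1/4}$.

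We claim that there is an integer $K$ such that, for $n\ge K$ and $\lambda$ satisfying (6),
$$a\ge Kn^{-2}\quad\Longrightarrow\quad\sum_{j=4}^K\big(D(\Phi_j)+D(\Psi_j)\big)\ge a/K.\tag{10}$$

To see that this suffices, put $\mathcal A(\lambda)=\sum_{j=4}^K(\|\Phi_j\|_R^2+\|\Psi_j\|_R^2)$, so that $a\le\mathcal A\le CKa$. Suppose that $a\ge Kn^{-2}$ at $\lambda_1=n^{-C_0-3CK^2}$. Since $a$ increases with $\lambda$, (4) and (10) give $\lambda\mathcal A'\ge\mathcal A/(CK^2)$ on $[\lambda_1,n^{-C_0}]$. Integrating gives $\mathcal A(\lambda_1)\le CKn^{-3}$, a contradiction.

If (10) fails for every $K$, there is a sequence of parameters with $n\to\infty$ along which
$$n^2a\to\infty,\qquad D(\Phi_j)+D(\Psi_j)=o(a)\quad\text{for each fixed }j\ge4.\tag{11}$$
We work along this sequence. Negligible errors are now $o(a)$. By Lemma 3(i), for $j\ge4$,
$$\|\Theta_j-\sqrt n\Psi_j\|_R^2=o(na),\qquad D(\Theta_j)=o(na).\tag{12}$$

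### Part II: All overlaps agree

Given $(\omega,x,y)$, draw $x'\sim R(y,\cdot)$. By reversibility, $x$ and $x'$ are independent draws from $R(y,\cdot)$.

Separately, take a planted pair $(\omega,x_0)$ and independent *replicas* $x_1,x_2,\ldots\sim R(x_0,\cdot)$. Write $q_{lm}=x_l\cdot x_m$ and $U_{lm}=u(x_l)\cdot u(x_m)$.

*Replacement rule.* At a cost $o(a)$, we may replace $(x,y,x')$ by $(x_1,x_2,x_3)$ in the following expressions.

* The expressions $\mathbf Eq^j$ and $\mathbf E[u(x)\cdot u(y)\,q^j]$, for $j\ge4$. The cost is exactly $D(\Phi_j)$ or $D(\Psi_j)$.
* The expression $\mathbf E\,B(y)[R\Phi(y),R\Phi'(y)]$, where $B(\omega,y)$ is a bounded bilinear form and $\Phi,\Phi'$ are among the functions in (11). Indeed $R\Phi$ and $R\Phi'$ have norm $O(\sqrt a)$. By (5), moving their argument one $R$-step changes them by $o(\sqrt a)$.

Under the planted law, $g\cdot x-\gamma$ is standard normal given $x$. Integrate it by parts against $\Phi_5\cdot R\Phi_5$. The direction is $\delta g=x$, so $V(y)=\gamma\,x\cdot y$. Lemma 1 gives
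$$\gamma^{-1}\mathbf E[(g\cdot x-\gamma)q^5]=\mathbf Eq^6-\mathbf E[(x\cdot y)(x\cdot x')^5]+O\Big(\sqrt{D(\Phi_5)D(\Phi_6)}\Big).$$
The left side is $o(a)$, since $|g\cdot x-\gamma|\le n^{1/8}$ overwhelmingly. The replacement rule and exchangeability yield
$$\mathbf E\big[(q_{12}-q_{13})(q_{12}^5-q_{13}^5)\big]=o(a).$$

The integrand is at least $(q_{12}-q_{13})^6/16$. Hence, for fixed $m$ and $\epsilon>0$, all overlaps among $m$ replicas are within $\epsilon$ of each other outside an event of probability $o(a)$. When they are, $|\sum_lx_l|^2\ge0$ forces $q_{12}\ge-\epsilon-1/(m-1)$. Writing $q^+=\max(q,0)$, we conclude that
$$\mathbf P\Big(\max_{l<l'\le m}|q_{ll'}-q_{12}^+|>\epsilon\Big)=o(a)\qquad\text{for all fixed }m,\epsilon.\tag{13}$$

Now consider a monomial of degree at least five in $q_{12},q_{13},q_{23}$. Replacing all three overlaps by any one of them changes it by $o(a)$ in $L^1$. Indeed, outside the event in (13), the change is at most $C\epsilon\max|q_{ll'}|^4$.

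### Part III: The balance of forces

For fixed $y$, the spherical Laplacian of $q^4$ in $x$ is $12q^2-4(n+2)q^4$. Since $\langle L\Phi_4,R\Phi_4\rangle=O(\lambda)$,
$$(n+2)a-3\mathbf Eq^2=\mathbf E\big[q^3\,\nabla\log W(x)\cdot y\big]+O(\lambda).\tag{14}$$
Here $\mathbf Eq^2\le\sqrt a=o(na)$, and $\nabla\log W=\sum_is_i\nabla f_{i,t}+\gamma\nabla(g\cdot x)$.

Integrate each tangential derivative $\nabla_ef_{i,t}(x)$ by parts. The corresponding direction is
$$\delta f_{i,t}(y)=t\xi'(x\cdot y)\,(y\cdot e).$$
It vanishes at $y=x$, so it changes neither $W(x)$ nor $s(x)$. Apply Lemma 1 with $\Psi=\Phi_4$, and use $\sum_e(y\cdot e)e=y-qx$. The equations contribute to (14) the amount
$$t\,\mathbf E\Big[s(x)\cdot s(y)\,\xi'(q)\Big(q^3(1-q^2)-(x\cdot x')^3\big(y\cdot x'-q\;x\cdot x'\big)\Big)\Big],\tag{15}$$
plus gradient terms.

For each degree $p$, the three-point terms and the gradient terms pair $R\Theta_{p+2}$ or $R\Theta_{p+4}$ with $R\Phi_4$. The bilinear forms are, respectively,
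$$B(y)[h,h']=h\cdot\big(y^{\otimes(p-1)}\otimes h'(y,\cdot,\cdot,\cdot)\big),\qquad B(y)[h,h']=h\cdot(y^{\otimes p}\otimes h').$$
By Lemma 3 and (12), the gradient terms are $o(na)$. At the same cost we may replace both scores in (15) by $\sqrt nu$.

The field is treated by the same computation, with score $\gamma$ and covariance $q$. All resulting terms have the factor $\gamma^2$. The two-point term is $O(\mathbf E|q|^3)$, and the others pair $R\Phi_3$ or $R\Phi_5$ with $R\Phi_4$. Since $\|\Phi_3\|_R^2\le a^{3/4}$, the field contributes $O(\gamma^2a^{3/4})=o(na)$.

Divide (14) by $n$, use $t\to1$, and apply Part II. We obtain
$$a=\mathbf E\big[U_{12}\,\xi'(q_{12})\,q_{12}^3(1-q_{12})\big]+o(a).\tag{16}$$

### Part IV: The correlation of the scores

*Case M.* Fix $j\ge4$ and put $Y_i=\Phi_j\cdot R(s_i\Phi_j)$. Integrate $f_{i,t}(x)$ by parts against $WY_i$, in the direction $\delta_if_{i,t}(y)=t\xi(x\cdot y)$. Since $f_{i,t}-ts_i=c_i-s_i$, we get
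$$\mathbf E[(c_i-s_i)Y_i]=\mathbf E[\delta_iY_i].$$
Here $V(y)=t\xi(q)s_i(y)$ and $\delta_is_i(y)=-t\xi(q)/v$. Sum over $i$ and apply Lemma 1:
$$\mathbf E\big[q^j(c-s(x))\cdot s(y)\big]=t\,\mathbf E\big[\xi(q)q^jb(y)\big]-t\,\mathbf E\big[\xi(q)(x\cdot x')^js(y)\cdot s(x')\big]+o(na).\tag{17}$$
The gradient terms pair $R\Theta_j$ with $R\Phi_{j+p}$, and are $o(na)$ by Lemma 3.

Next apply (7) and (8) in the variable $y$. On the good event, $|Nc|$, $|N\ell|$, $\sum_i|N_i|^2$ and $\sum_i|\nabla_{N_i}N_i|$ are all $O(1)$. Lemma 2 therefore gives
$$\mathbf E[q^j\,c\cdot s(y)]=|c|^2\,\mathbf Eq^j+O(n^{4/5}a+a^{3/4}),$$
$$\mathbf E[\xi(q)q^jb(y)]=(|c|^2-k)\,\mathbf E[\xi(q)q^j]+O(n^{4/5}a).$$
Both errors are $o(na)$. In the other terms of (17), replace $s$ by $\sqrt nu$ using Lemma 3, and apply Part II. With $\xi_{12}=\xi(q_{12})$, the result is
$$\mathbf E\Big[q_{12}^j\Big((1-\xi_{12})U_{12}-\frac{|c|^2}n(1-\xi_{12})-\frac kn\,\xi_{12}\Big)\Big]=o(a).\tag{18}$$

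*Case G.* We show that, for $j\ge4$,
$$\mathbf E\Big[q_{12}^j\Big(U_{12}-\frac1nI(\xi(q_{12}^+))\Big)\Big]=o(a).\tag{19}$$
This is immediate if $k/n\to0$. Passing to a subsequence, we may assume that $k/n$ is bounded below. Symmetry between the equations then gives $D(s_1\Phi_j)=o(a)$.

Let $R^\circ$ and $\mathbf E^\circ$ refer to the system with the factor $w=w(f_1)$ removed, so that $f_1$ is independent of everything else. The two $L^2$ norms are comparable. Take $\Phi=\Phi_j$ or $\Phi=s_1\Phi_j$, and put $h=R\Phi$. For every $\psi$,
$$\mathbf E^\circ[w(\Phi-h)\cdot R^\circ\psi]=\lambda^{-1}\mathbf E^\circ[w\,\nabla h\cdot\nabla R^\circ\psi]=O\big(D(\Phi)^{1/2}\|\psi\|\big).$$
By (5), one $R^\circ$-step changes $h$ by $o(\sqrt a)$. These two facts give
$$\Big\|R\Phi-\frac{R^\circ(w\Phi)}{R^\circ w}\Big\|=o(\sqrt a),\qquad\|R\Phi\|^2=\mathbf E^\circ\frac{|R^\circ(w\Phi)|^2}{R^\circ w}+o(a).\tag{20}$$

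For replicas from any probability measure $\nu$, the mean of $(q_{12}^5-q_{13}^5)^2$ is
$$2|\nu\Phi_{10}|^2-2\,\nu\Phi_{10}\cdot(\nu\Phi_5\otimes\nu\Phi_5).$$
For $\nu=R(x_0,\cdot)$, its expectation is $o(a)$ by Part II. By (20) the same holds for $\nu\propto wR^\circ(x_0,\cdot)$. Since $w$ is bounded above and below, it holds for $\nu=R^\circ(x_0,\cdot)$. Thus (13) also holds for $R^\circ$-replicas. The same comparison gives $\mathbf E^\circ q_{12}^4=O(a)$.

In the second formula of (20), approximate $1/R^\circ w$ uniformly by a polynomial in $R^\circ w$. Each resulting term involves finitely many replicas and carries the factor $q_{12}^j$. Its expectation over $f_1$ is this factor times a continuous function of the overlaps. By (13), we may compute that function as though
$$f_1(x_l)=\sqrt Q\,Z+\sqrt{1-Q}\,Z_l,\qquad Q=\xi(q_{12}^+),$$
with independent standard normals $Z,Z_l$. The two choices of $\Phi$ give
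$$\mathbf Eq_{12}^j=\mathbf E^\circ q_{12}^j+o(a),\qquad\mathbf E[U_{12}q_{12}^j]=\frac1n\mathbf E^\circ\big[q_{12}^jI(\xi(q_{12}^+))\big]+o(a).$$
The function $I/k$ is fixed and continuous on $[0,1]$. By polynomial approximation, the first identity lets us replace $\mathbf E^\circ$ by $\mathbf E$ in the second. This proves (19).

### Part V: The contradiction

By polynomial approximation, (18) and (19) remain true with $q^j$ replaced by $q^4\kappa(q)$, for any fixed continuous $\kappa$. On $[-1/2,1]$ take
$$\kappa(q)=\frac{(1-q)\xi'(q)}{q\,(1-\xi(q))}\quad\text{in Case M},\qquad\kappa(q)=\frac{(1-q)\xi'(q)}q\quad\text{in Case G}.$$
The singularities are removable. Extend $\kappa$ continuously to $[-1,1]$. By (13), overlaps below any fixed negative number contribute $o(a)$. Hence (16) becomes
$$a=\mathbf E\big[q_{12}^4\,\Gamma(q_{12})\big]+o(a),$$
where $\Gamma$ is continuous, $\Gamma(q)=O(|q|)$, and
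$$\Gamma(q)=\frac{(1-q)\,\xi'(q)\,I(\xi(q))}{nq}\qquad(0<q<1).$$
By (1), $\Gamma\le1-\eta$ on $[-\epsilon,1]$ for some fixed $\epsilon>0$. Thus $a\le(1-\eta)a+o(a)$, which is impossible. This proves (10) and the theorem. ∎

## 4 A polynomial-time sampler via gradual conditioning

### 4.1 The reweighted algorithm

We count real arithmetic, square roots, exponentials, and uniform or Gaussian random numbers at unit cost. In Case G we also assume unit-cost evaluation of the one-dimensional integrals $w_{i,t}(z)$.

A *Metropolis step* for $W_t$ proposes $x'=(x+\epsilon X)/|x+\epsilon X|$ and accepts with probability $\min(1,W_t(x')/W_t(x))$. Here $X$ has density proportional to $(1-|X|^2)^2$ on the unit ball of $x^\perp$. It can be generated as $n-1$ coordinates of a uniform point of $\mathbb S^{n+4}$. We take $\epsilon=n^{-C}(1+|F_t|)^{-2}$, small enough that every proposal changes $\log W_t$ by at most $1$.

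> **Algorithm 1.** Reweighted Metropolis along a Brownian bridge
>
> 1. **Input:** The coefficients of $F$, the value $c$ or weight $w$, and integers $m,T$.
> 2. Put $\theta=t_*/m$. Sample a Brownian bridge from $F_0=0$ to $F_{t_*}=\sqrt{t_*}\,F$ at the times $l\theta$. Draw $x_0$ uniformly on the sphere.
> 3. For $l=0$ to $m-1$:
>    * (a) From $x_l$, run $T$ Metropolis steps for $W_{l\theta}$, visiting $y_1,\dots,y_T$.
>    * (b) Put $\rho_l=W_{(l+1)\theta}/W_{l\theta}$. Set $x_{l+1}=y_j$ with probability proportional to $\rho_l(y_j)$.
> 4. **Output:** $x_m$.

### 4.2 Accuracy of the algorithm

**Theorem 2.** *Assume (1), in Case M or Case G. For suitable $m,T=n^{O(1)}$, the law of $(F_{t_*},x_m)$ is within $O(n^{-1/4})$ in total variation of the planted law at time $t_*$ with $\gamma=0$. In particular, in Case G,*
$$\mathbb E_F\,d_{TV}\big(\mathrm{Law}(x_m\mid F),\pi_F\big)=O(n^{-1/4}).$$

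*Proof.* Averaged over $F$, the bridge is a Brownian motion. Let $\bar\rho_l=T^{-1}\sum_j\rho_l(y_j)$ and $\Omega_l=\prod_{l'<l}\bar\rho_{l'}$. Step 3(a) does not use the next Brownian increment, so $\Omega_l$ is a martingale of mean one.

Step 3(a) also preserves $W_{l\theta}\,dx$. Together with the selection rule in 3(b), this shows by induction that $(F_{l\theta},x_l)$ has the planted law under $\Omega_l\mathbb P$. The inequality $z\log z\le z^2-z$ gives
$$\mathrm{KL}(\Omega_m\mathbb P\,\|\,\mathbb P)=\sum_l\mathbb E[\Omega_l\,\bar\rho_l\log\bar\rho_l]\le\sum_l\mathbb E[\Omega_l(\bar\rho_l-1)^2].\tag{21}$$
Each summand concerns a chain in equilibrium under the planted law at $t=l\theta$, and an independent increment $\Delta F$. Write
$$\rho_l-1=\phi+\text{remainder},\qquad\phi=s\cdot\Delta F .$$
We bound three contributions to its time average.

*The remainder.* Conditional on $(F_t,x)$, the function $\phi$ is the first Gaussian chaos of $\rho_l$. The conditional second moment of $\rho_l$ is
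$$(1-\theta^2/v^2)^{-k/2}\exp\Big(\frac{\theta v|s|^2}{v+\theta}\Big)\ \text{ in Case M},\qquad\prod_i\big(1+\theta s_i^2+O(\theta^2)\big)\ \text{ in Case G}.$$
Subtract $1+\theta|s|^2$ and average. For $\theta\le n^{-C}$, the remainder has mean square at most $n^C\theta^2$.

*The slow part $R\phi$.* Take $\lambda$ from Theorem 1. Then
$$\mathbf E(R\phi)^2\le\mathbf E[\phi R\phi]=\theta\sum_p\xi_p\|\Theta_p\|_R^2\le C\theta\big(na^{3/4}+\sqrt a+n^{-3}\big)\le C\theta n^{-1/2}.$$
The middle bound uses $p\ge3$ and Lemma 3(i). In Case M with $t<1/2$, it follows directly because $|s|^2\le Cn$ overwhelmingly.

*The fast part $\phi_1=\phi-R\phi=\lambda^{-1}LR\phi$.* Fix the disorder, and take norms in $L^2(W_t\,dx)$. Let $\mathcal P$ be the Metropolis kernel, $\mathcal E$ its Dirichlet form, and $\mathcal K$ the proposal kernel.

The density of $\mathcal K$ is symmetric and $C^1$. As a function of the angle $\vartheta<\pi/2$ between its arguments, it is proportional to $(1-\epsilon^{-2}\tan^2\vartheta)_+^2\cos^{-n}\vartheta$. Its Fisher information with respect to the starting point is $O(n^2/\epsilon^2)$, because $\mathbb E(1-|X|^2)^{-2}=O(n^2)$. Every proposal is accepted with probability at least $1/e$. Cauchy-Schwarz therefore gives, for every $h$,
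$$\|h-\mathcal Kh\|^2\le C\mathcal E(h),\qquad\|\nabla\mathcal Kh\|^2\le Cn^2\epsilon^{-2}\mathcal E(h).$$
Splitting $h=(h-\mathcal Kh)+\mathcal Kh$ and using (4), we find
$$|\langle\phi_1,h\rangle|\le Cn\epsilon^{-1}\lambda^{-1/2}\|\phi\|\,\mathcal E(h)^{1/2}.$$

For a stationary reversible chain, the mean square of a $T$-step average of $\phi_1$ is at most $2T^{-1}\langle\phi_1,(1-\mathcal P)^{-1}\phi_1\rangle$. This follows from the spectral theorem, as in [15]. The preceding inequality bounds it by $Cn^2\epsilon^{-2}\lambda^{-1}\|\phi\|^2/T$. Its average over the disorder is at most $n^C/T$.

By stationarity, time averaging does not increase the first two mean squares. Thus (21) is at most
$$C\big(n^{-1/2}+n^C\theta+n^Cm/T\big).$$
Choose $m$, and then $T$, to be large powers of $n$, and apply Pinsker's inequality.

Finally, if two joint laws are at total variation distance $\delta$, their conditional laws are at mean distance at most $2\delta$ under either marginal. This gives the last assertion. ∎

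# Part II. Applications

## 5 Conditioning on a rare value via the Cauchy-Crofton formula

In Case M, Algorithm 1 ends very close to $\mathcal M$. A random search-subspace and a nonlinear solver, as in [17], now finish the job. The starting point is correctly distributed and already lies in the basin of one intersection point, so the solver introduces almost no bias.

> **Algorithm 2.** Sampling on the manifold
>
> 1. Run Algorithm 1 to obtain $x$.
> 2. Draw an isotropic random great $k$-sphere $S$ through $x$.
> 3. Run Newton's method for $F|_S=c$ from $x$, in the chart $z\mapsto(x+z)/|x+z|$, $z\in T_xS$.
> 4. **Output:** The Newton iterates, which represent their limit $y\in\mathcal M$.

**Theorem 3.** *In Case M, assume (1). Steps 1 and 2 take polynomial time, as does each Newton step. With probability $1-O(n^{-1/4})$, Newton's method converges quadratically from its first step. Moreover,*
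$$\mathbb E_F\,d_{TV}\big(\mathrm{Law}(y\mid F),\pi_F\big)=O(n^{-1/4}).$$
*Nonconvergence counts as a separate outcome, and the distance is set to $1$ if $\mathcal M$ is empty.*

*Proof.* Let $v=1-t_*$. Consider the two probability measures
$$\mathbb P(dF)\,\frac{\varphi_v(c-\sqrt{t_*}F(x))}{\varphi_1(c)}\,dx\qquad\text{and}\qquad\mathbb P(dF)\,\frac{\delta(F(y)-c)}{\varphi_1(c)}\,dy .$$
Call them *soft* and *exact*. By Theorem 2, we may assume that $(F,x)$ has the soft law, at a cost $O(n^{-1/4})$.

In each law, attach an isotropic great $k$-sphere through the point. By the Cauchy-Crofton formula, we can equally choose $S$ first and integrate the same densities over $S$. The exact law then has an atom at each $y\in S\cap\mathcal M$, with weight proportional to $1/|\det\nabla(F|_S)(y)|$.

Call $(F,S,y)$ *regular* if $|F|\le n^P$ and the least singular value of $\nabla(F|_S)(y)$ is at least $n^{-2}$. Under the exact law, this derivative is a square Gaussian matrix with entries of variance $\xi'(1)$. A $k\times k$ standard Gaussian matrix has least singular value at most $z/\sqrt k$ with probability $O(z)$ [9]. Hence regularity has probability $1-O(n^{-3/2})$.

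For a regular triple, consider the ball of radius $n^{-P-6}$ about $y$ in $S$. The second derivatives of $F$ are $O(n^P)$, so the first derivative changes by a relative amount $O(n^{-4})$ on this ball. This has three consequences.

* Newton's method converges quadratically to $y$ from every point of the ball.
* The Jacobian determinant is constant on the ball up to a factor $1+O(n^{-3})$.
* The map $F|_S$ is injective on the ball, and its image contains the ball of radius $n^{-P-8}/2$ about $c$.

Since $\sqrt v=n^{-P-10}$, a change of variables shows that the soft mass of the ball is at least $1-O(n^{-3})$ times the atom at $y$.

The image of the soft law under Newton's method therefore dominates $1-O(n^{-3})$ times the exact law restricted to regular triples. Both laws have mass one, so their distance is $O(n^{-3/2})$. Condition on $F$ as in Theorem 2. ∎

**Corollary 3.1.** *Under the same assumptions, the normalized volume measure of $\mathcal M$ can be sampled in polynomial time, in the sense of Theorem 3, with expected total variation error $o(1)$.*

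*Proof.* The volume measure is proportional to $\mathcal J\pi_F$, where $\mathcal J$ is $\sqrt{\det JJ^T}$ divided by its mean under the exact law. Under that law, $\mathcal J$ is a product of independent normalized chi variables with $n-1,\dots,n-k$ degrees of freedom. Since $k\le(1-\eta)n$, both $\mathcal J^2$ and $\mathcal J^{-1}$ have bounded means.

The proof of Theorem 3 shows that the total mass $\int\delta(F-c)\,dy/\varphi_1(c)$ tends to $1$ in probability. Consequently $\pi_F(\mathcal J^2)$ and $1/\pi_F(\mathcal J)$ are bounded in probability.

Repeat Algorithm 2 at most $n$ times, accepting with probability $\min(1,n^{-1/8}\mathcal J)$. Evaluating $\mathcal J$ at $x$ instead of $y$ makes a relative error $O(n^{-3})$ on the balls used above. Truncating $\mathcal J$ costs $O(n^{-1/8})$ in probability. The rejection step enlarges the sampling error to at most $O(n^{1/8}n^{-1/4})$ in probability. The acceptance rate is of order $n^{-1/8}$, so $n$ trials suffice with probability tending to one. ∎

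## 6 Examples and scope

For $p\ge3$, the arithmetic-geometric mean inequality gives $pq^{p-2}\le1+q+\dots+q^{p-1}$ on $[0,1]$. Summing over the degrees yields
$$(1-q)\,\xi'(q)\le q\,(1-\xi(q)).$$
In Case M, condition (1) therefore holds for every admissible $\xi$ as soon as $\max(k,|c|^2)\le(1-\eta)n$. This includes typical Gaussian values $c$, for any fixed ratio $k/n<1$.

For cubic forms, put $\alpha=k/n$ and $\beta^2=|c|^2/n$. Condition (1) reads
$$3\beta^2q(1-q)+\frac{3\alpha q^4}{1+q+q^2}\le1-\eta\qquad(0<q<1).$$
As $\alpha\to0$, the admissible range approaches $\beta^2<4/3$, the dynamical threshold of the spherical 3-spin model [6]. For $\alpha$ close to $1$ it still includes every fixed $\beta^2<1$.

**Remark.** Condition (1) is proved to be sufficient. That sampling becomes hard beyond it remains a prediction. The guarantees are averages over $F$, and the running-time exponent depends on $\xi,\eta,w$. That exponent is not explicit, because (10) is proved by contradiction. Covariances with linear or quadratic terms are not covered.

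## References

1. D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.
2. D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
3. G. Ben Arous, A. Dembo and A. Guionnet. Cugliandolo-Kurchan equations for dynamics of spin-glasses. *Probab. Theory Related Fields* 136, 2006.
4. P. Breiding and O. Marigliano. Random points on an algebraic manifold. arXiv:1810.06271.
5. F. Comets and J. Neveu. The Sherrington-Kirkpatrick model of spin glasses and stochastic calculus: the high temperature case. *Comm. Math. Phys.* 166, 1995.
6. A. Crisanti, H. Horner and H.-J. Sommers. The spherical $p$-spin interaction spin-glass model: the dynamics. *Z. Phys. B* 92, 1993.
7. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
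8. P. Diaconis, S. Holmes and M. Shahshahani. Sampling from a manifold. *IMS Collections* 10, 2013.
9. A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* 9, 1988.
10. D. Ghio, Y. Dandi, F. Krzakala and L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS* 121, 2024.
11. S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. *J. Phys. A* 31, 1998.
12. B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075.
13. B. Huang, A. Montanari and H. T. Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. arXiv:2404.15651.
14. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
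15. C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104, 1986.
16. T. Lelièvre, M. Rousset and G. Stoltz. *Free Energy Computations*. Imperial College Press, 2010.
17. O. Mangoubi and A. Edelman. Integral geometry for Markov chain Monte Carlo: overcoming the curse of search-subspace dimensionality. arXiv:1503.03626.
18. A. Montanari and E. Subag. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326.
19. A. Montanari and E. Subag. On Smale's 17th problem over the reals. arXiv:2405.01735.
20. R. M. Neal. Annealed importance sampling. *Statistics and Computing* 11, 2001.
21. M. Talagrand. *Mean Field Models for Spin Glasses*, Vol. I. Springer, 2011.
22. P. Urbani. A continuous constraint satisfaction problem for the rigidity transition in confluent tissues. *J. Phys. A* 56, 2023.
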